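\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\quorum}{\textsc{Quorum}}
\newcommand{\bagmed}{\textsc{BagMedian}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}\quad}

\title{The One-Third Barrier: Optimal Rates for Robust Fair\\
Multisource Learning without Uniform Convergence}
\author{Claude}
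\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust multisource learning asks for an accurate and fair classifier from
$N$ datasets of $n$ examples each, $t$ of which have been replaced by an
adversary. For hypothesis classes with uniform convergence there is a single
threshold: the excess error decays as $n^{-1/2}$ if $t<N/2$, and learning is
impossible otherwise. We consider all learnable classification problems,
including multiclass and partial concept classes, where uniform convergence
can fail, and find a second threshold. For fixed $N$ and classes of complexity
$d$, the worst-case optimal excess error is, up to logarithmic factors,
$(d/n)^{1/2}$ if $t<N/3$ and $(d/n)^{1/4}$ if $N/3\le t<N/2$. The same holds for
the error of the worst-off protected group, with $n$ replaced by the expected
size of the smallest group. The lower bound is information-theoretic and
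already holds for a partial class of VC dimension two. Thus the one-third
threshold of Byzantine agreement governs a purely statistical problem with one
central learner. We also show that for general bounded losses no fraction is
safe: one corrupted source can turn a polynomial learning rate into a
logarithmic one.
\end{abstract}

\section{Introduction}
Training sets are often assembled from several providers, not all of which can
be trusted. Keeping track of who supplied what is valuable. If a constant
fraction of a single pooled dataset is corrupted, neither accuracy nor fairness
can be recovered \citep{KL93,KL22}. If the corruptions are confined to a
minority of the sources, both can. \citet{KFAL20} showed this for accuracy, and
\citet{IKL21} for fairness, with their filtering algorithm FLEA. The resulting
picture is simple: an honest majority is necessary, and it suffices for the
usual rate $n^{-1/2}$.

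These guarantees rest on \emph{uniform convergence}. Two sources are compared
through the hypothesis on which they differ most, so two clean samples must
agree on every hypothesis. Many learnable classes lack this property. Examples
arise in multiclass prediction with large label sets \citep{DSBS15} and among
partial concept classes, which were introduced to model data-dependent
assumptions \citep{AHHM21}. This leaves a basic question. If a classification
problem can be learned from clean data, does an honest majority suffice to
learn it at the same rate?

The answer is no, and the right condition is a \emph{two-thirds} majority. We
give an algorithm that attains the rate $n^{-1/2}$ for every learnable class
when fewer than a third of the sources are corrupted. From one third on, we
prove that no algorithm can guarantee more than $n^{-1/4}$, and that this rate is
attainable up to one half. In terms of sample complexity, and up to logarithms,
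excess error $\varepsilon$ requires $d/\varepsilon^2$ examples per source if one
source in four is corrupted, but $d/\varepsilon^4$ if one in three is.

The cause is a limit of pairwise comparison itself. Without uniform
convergence, there may be no common way to name a hypothesis across datasets.
Any two of three sources can then be perfectly compatible, while the three
cannot be reconciled.

\section{Preliminaries and related work}

\subsection{Fair classification}
An example is a triple $(x,y,a)$ of an input $x\in\X$, a label $y\in\Y$ and a
protected attribute $a$. All three range over countable sets, which avoids
questions of measurability. The target distribution is $p$, and every group
that occurs has probability at least $\tau\in(0,\frac12]\cup\{1\}$. For a
possibly randomized classifier $f$, let
\[
\cR_a(f)=p\big(f(x)\ne y\mid a\big),\qquad \cR(f)=\max_a\cR_a(f).
\]
Minimizing the worst-group risk $\cR$ is known as \emph{minimax fairness}
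\citep{MBS20}. For $\tau=1$ there is one group, and $\cR$ is the ordinary
classification error. Our results are new already in that case.

A hypothesis class $\cH$ is a nonempty set of maps $h:\X\to\Y\cup\{\star\}$. The
value $\star$ means ``undefined'' and always counts as an error. The class is
\emph{total} if $\star$ is never used. Learners may output classifiers outside
$\cH$.

\begin{definition}[Complexity]\label{def:d}
$\cH$ has \emph{complexity at most $d$} if there is a map
$P:(\X\times\Y)^d\to\Y^\X$ with the following property. For every $h\in\cH$ and
every finitely supported distribution $q$ on pairs $(x,y)\in\X\times\Y$ with
$h(x)=y$, the expected error of $P(T)$ under $q$, for $T\sim q^d$, is at most
$\frac14$.
\end{definition}

So $d$ is the realizable sample complexity at constant error. For binary
classes, total or partial, the one-inclusion predictor makes at most
$\operatorname{VC}(\cH)$ leave-one-out mistakes on any realizable sample
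\citep{HLW94,AHHM21}. Hence one can take $d=4\operatorname{VC}(\cH)$ if
$\operatorname{VC}(\cH)\ge1$. A total multiclass class has finite complexity
exactly when it is PAC-learnable, that is, when its DS dimension is finite
\citep{BCDMY22}.

\subsection{Robust multisource learning}
\myparagraph{Learning from untrusted sources}
\citet{QV18} introduced the model for discrete distributions. \citet{KFAL20}
proved that uniform convergence implies robust learnability under an honest
majority, and \citet{IKL21} added demographic parity for total binary classes
of finite VC dimension. For such classes, \citet{JO20} obtained a nearly optimal
dependence of the excess risk on the number of sources and the corrupted
fraction. These are the closest results to ours. None of them applies without
uniform convergence.

\myparagraph{Adaptive adversaries}
An adversary that sees the clean data can be stronger than one that does not.
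\citet{LBK25} show this for distribution learning, and \citet{LPS26} study the
harm done by adaptively inserted, correctly labelled examples. \citet{BV25}
remove the advantage at a cost that depends on the size of the domain. Our
bounds do not depend on that size. If the adversary also knows the test point
and corrupts an $\eta$ fraction of a single dataset, \citet{CKMW25} find an
excess error of about $\sqrt{d\eta}$. Our adversary does not know the test
point, but our construction lets it address all test points at once.

\myparagraph{Byzantine agreement}
Processors that exchange unauthenticated messages can reach agreement if and
only if fewer than a third of them are faulty \citep{PSL80}. Our lower bound
borrows the cyclic gluing of three scenarios from the proof of \citet{FLM86}.
In their setting a faulty processor sends different messages to different
recipients. In ours, every source hands one dataset to one trusted learner, so
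the same threshold is not to be expected, and it is absent under uniform
convergence.

\section{Fair multisource learning without uniform convergence}

\subsection{Two learning algorithms}
An obvious approach is to train one classifier per source and validate it on
the other sources. This fails because the adversary has seen the validation
data. Its classifier can be excellent on all of that data and poor elsewhere.
A performance estimate can be trusted only if both the classifier and the data
come from clean sources.

\myparagraph{Below one third}
\quorum{} (Algorithm~\ref{alg:quorum}) relies only on estimates of this kind.
Let $k=d\lceil 8\ln(2n)\rceil$. For a sequence $T$ of $k$ examples, let $h_T$ be
the plurality vote of the classifiers that $P$ returns on the consecutive
$d$-tuples of $T$. A \emph{proposal} $\pi$ consists of a set $Q$ of $N-t$ sources
and an index tuple $I_i\in[n]^k$ for every $i\in Q$. Source $i$, with dataset
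$S_i$, votes with $h_i=h_{S_i[I_i]}$. The classifier $f_\pi$ returns the label
with more than $(N-t)/2$ votes, and an arbitrary label if there is none. For
$B\subseteq Q$, the set
\begin{equation}\label{eq:F}
F_B=\big\{(x,y,a):\ |\{i\in B: h_i(x)=y\}|\le (N-t)/2\big\}
\end{equation}
contains the examples on which the members of $B$ alone do not secure the
correct outcome. It contains all errors of $f_\pi$, however the others vote.

\begin{algorithm}[h]
\caption{\quorum}\label{alg:quorum}
\begin{algorithmic}[1]
\REQUIRE datasets $S_1,\dots,S_N$, number $t<N/3$
\FOR{every proposal $\pi=(Q,(I_i)_{i\in Q})$}
\FOR{every $B\subseteq Q$ with $|B|=N-2t$ and every group $a$ that occurs in the sources $B$}
\STATE $\widehat F_{B,a}\leftarrow$ fraction of the group-$a$ examples of these sources that lie in $F_B$
\ENDFOR
\STATE $\operatorname{score}(\pi)\leftarrow\max_{B,a}\widehat F_{B,a}$
\ENDFOR
\ENSURE $f_\pi$ for a proposal of minimal score
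\end{algorithmic}
\end{algorithm}

\myparagraph{Below one half}
\bagmed{} wraps a base learner $\cL$. It splits every source into $J$ disjoint
blocks and runs $\cL$ on each. For an input $x$, let $f_i(x)\in\mathbb R^\Y$ be
the empirical distribution of the $J$ predictions of source $i$. Let $q_i(x)$ be
the $(N-t)$-th smallest of the distances $\|f_i(x)-f_j(x)\|_2$, $j\in[N]$. The
algorithm draws its prediction from $f_i(x)$, for an $i$ that minimizes $q_i(x)$.

This applies FLEA's quantile rule separately at each test point. The
subsample-and-aggregate scheme is standard in private prediction
\citep{NRS07,DF18}. Our contribution here is the proof that its apparently
wasteful rate is optimal.

\subsection{Theoretical analysis}

\subsubsection{Assumptions and formal adversarial model}
Datasets $\tilde S_1,\dots,\tilde S_N$ of $n$ examples each are drawn
independently from $p$. The adversary knows $p$, the learning algorithm and all
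the datasets, but not the learner's random coins. It replaces at most $t$
datasets by arbitrary ones of the same size, and the learner receives the result
$S_1,\dots,S_N$. Unmodified sources are called \emph{clean}. A \emph{fixed-set}
adversary must choose the sources it replaces before seeing the data. This is
the homogeneous model of \citet{IKL21}.

The minimax excess risk is
\[
\cE(\cH)=\inf_{\text{learner}}\ \sup_{p,\ \text{adversary}}
\Big(\E\,\cR(f)-\inf_{h\in\cH}\cR(h)\Big),
\]
where $f$ is the learner's output. It depends on $N,t,n$ and $\tau$. The
notation $\tO$ hides absolute constants and factors polylogarithmic in $n$
and $N$.

\subsubsection{Theoretical guarantees}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $\cH$ have complexity at most $d\ge1$, and let $\nu=d/(\tau n)\le1$.
\begin{itemize}
\item[(a)] If $t<N/3$, then \quorum{} achieves
$\cE(\cH)\le\tO\big(\nu^{1/2}+\frac{N-2t}{N-3t}\,\nu\big)$.
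\item[(b)] If $t<N/2$, then \bagmed{} achieves $\cE(\cH)\le\tO\big(\nu^{1/4}\big)$.
\end{itemize}
\end{theorem}

Our main result is that the loss in (b) is unavoidable as soon as (a) ceases
to apply.

\begin{theorem}[One-third barrier]\label{thm:lower}
For every integer $D\ge1$ there are a partial binary class of VC dimension at
most $2D$ and a total multiclass class, both of complexity at most $8D$, that
satisfy the following. For all $N/3\le t<N/2$ and all $n$ and $\tau$,
\begin{equation}\label{eq:low1}
\cE(\cH)\ge\frac1{100}\min\Big\{1,\ \Big(\frac{D}{(N-2t)\,\tau n}\Big)^{1/4}\Big\}.
\end{equation}
This holds even against fixed-set adversaries that change neither labels nor
protected attributes. Against general adversaries one also has
\begin{equation}\label{eq:low2}
\cE(\cH)\ge\frac1{100}\min\Big\{1,\ \Big(\frac tN-\frac13\Big)^{1/2}(\tau n)^{-1/4}\Big\}.
\end{equation}
\end{theorem}

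\begin{corollary}[Three regimes]\label{cor}
Fix $N$ and $t$. For $d\ge8$ and $\nu=d/(\tau n)\le1$, the supremum of
$\cE(\cH)$ over all classes of complexity at most $d$ is
\[
\widetilde\Theta\big(\nu^{1/2}\big)\ \text{ if } t<\tfrac N3,\qquad
\widetilde\Theta\big(\nu^{1/4}\big)\ \text{ if } \tfrac N3\le t<\tfrac N2,\qquad
\Theta(1)\ \text{ if } t\ge\tfrac N2 .
\]
The constants may depend on $N$. The same rates hold for fixed-set adversaries.
\end{corollary}

\paragraph{Discussion}
The classes in Theorem~\ref{thm:lower} do not depend on $n$, so $n^{-1/4}$ is the
asymptotic rate of one fixed learning problem. By \eqref{eq:low2}, more sources
do not improve the exponent if the corrupted fraction stays above one third.
For $N=2t+1$, the bounds of Theorem~\ref{thm:upper}(b) and \eqref{eq:low1} match
in all parameters up to logarithms.

The barrier needs both noise and adaptivity. If some hypothesis has zero risk,
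a majority vote of per-source classifiers errs only where a clean one does. If
the corrupted data is independent of the clean data, selection by the median
hold-out error gives the rate $n^{-1/2}$. Both work up to one half.

\myparagraph{Proof sketch}
For Theorem~\ref{thm:upper}(a), every proposal contains $N-2t$ clean sources, and
their estimate of $F_B$ is reliable by a compression argument. So no proposal
scores much better than it performs. Conversely, every clean source can
reproduce the correct predictions of the best hypothesis from its own examples.
This yields a proposal with a good score, provided that $N-2t$ votes are a
majority of $N-t$. That is the condition $t<N/3$.

For Theorem~\ref{thm:lower}, every input has a hidden angle, and hypotheses are
half-circles. Inputs are encoded so that only the angle \emph{between} two of
them can be read. Labels have bias $\varepsilon\cos(\text{angle})$, so a sample
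reveals its own orientation only up to $\omega\approx1/(\varepsilon\sqrt n)$. We
produce three datasets, each pair of which has exactly the clean law, whose
relative angles add up to $\pm\omega$ around the triangle instead of zero. The
corrupted dataset can side with either of the others, separately for each test
point. This costs the learner about $\omega$ times the variation of its
predictions around the circle. It gains at most about $\varepsilon$ times that
variation. Hence it cannot beat guessing when $\omega\gtrsim\varepsilon$, that
is, when $\varepsilon\lesssim n^{-1/4}$. Complete proofs are in
Appendices~\ref{app:upper} and~\ref{app:lower}.

\subsubsection{Beyond classification}
Both algorithms combine predictions by voting at each input. In the general
learning setting \citep{SSSS10}, there is only a loss
$\ell:\cH\times\mathcal Z\to[0,1]$. The learner returns a possibly random
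$h\in\cH$, with risk $\E_{z\sim p}\,\ell(h,z)$. Here Theorem~\ref{thm:upper} has
no analogue with any polynomial rate, even for $t=1$.

\begin{theorem}[General losses]\label{thm:general}
For every $\rho\in(0,\frac12)$ there is a problem with countable $\cH$ and
$\mathcal Z$ that has the following two properties.
\begin{itemize}
\item[(a)] A deterministic learner has expected excess risk
$\mathcal O(m^{-\rho})$ from $m$ clean examples, uniformly over all distributions.
\item[(b)] For all $1\le t<N$ and all $n$, every randomized multisource learner
has expected excess risk at least $\frac{t}{2N}\big(\ln(Nn+1)\big)^{-\rho}$ for
some distribution and some fixed-set adversary.
\end{itemize}
\end{theorem}

The proof, in Appendix~\ref{app:general}, uses the highly acyclic finite groups
of \citet{Otto12}.

\subsection{Computational complexity}
\quorum{} examines at most $2^Nn^{kN}$ proposals, so its search is exponential
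in $dN$. \bagmed{} makes $NJ$ calls to its base learner and computes $N^2$
distances per prediction. In Theorem~\ref{thm:upper}(b) the base learner is
itself an exhaustive search. Our results are therefore statistical, and the
lower bounds hold for unlimited computation.

\section{Conclusion}
An honest majority of sources suffices to learn every learnable classification
problem, but the clean rate is guaranteed only with a two-thirds majority. In
between, the worst-case error is the square root of the clean one, both for
accuracy and for minimax fairness.

Some questions remain. Our upper bounds carry logarithmic factors, and we have
not determined the joint dependence on $N$ and $d$ in general. The classes in
Theorem~\ref{thm:lower} are constructed for the purpose, and it would be useful
to characterize the individual classes that exhibit the barrier.

\begin{thebibliography}{99}\small
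\bibitem[Alon et~al.(2021)]{AHHM21} N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran. A theory of PAC learnability of partial concept classes. In \emph{FOCS}, 2021.
\bibitem[Blanc and Valiant(2025)]{BV25} G.~Blanc and G.~Valiant. Adaptive and oblivious statistical adversaries are equivalent. In \emph{STOC}, 2025.
\bibitem[Brukhim et~al.(2022)]{BCDMY22} N.~Brukhim, D.~Carmon, I.~Dinur, S.~Moran, and A.~Yehudayoff. A characterization of multiclass learnability. In \emph{FOCS}, 2022.
\bibitem[Chaum(1988)]{Chaum88} D.~Chaum. The dining cryptographers problem. \emph{Journal of Cryptology}, 1988.
\bibitem[Chornomaz et~al.(2025)]{CKMW25} B.~Chornomaz, Y.~Koren, S.~Moran, and T.~Waknine. Agnostic learning under targeted poisoning: Optimal rates and the role of randomness. arXiv preprint, 2025.
\bibitem[Daniely et~al.(2015)]{DSBS15} A.~Daniely, S.~Sabato, S.~Ben-David, and S.~Shalev-Shwartz. Multiclass learnability and the ERM principle. \emph{JMLR}, 2015.
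\bibitem[David et~al.(2016)]{DMY16} O.~David, S.~Moran, and A.~Yehudayoff. Supervised learning through the lens of compression. In \emph{NeurIPS}, 2016.
\bibitem[Dwork and Feldman(2018)]{DF18} C.~Dwork and V.~Feldman. Privacy-preserving prediction. In \emph{COLT}, 2018.
\bibitem[Fischer et~al.(1986)]{FLM86} M.~Fischer, N.~Lynch, and M.~Merritt. Easy impossibility proofs for distributed consensus problems. \emph{Distributed Computing}, 1986.
\bibitem[Freund(1995)]{Freund95} Y.~Freund. Boosting a weak learning algorithm by majority. \emph{Information and Computation}, 1995.
\bibitem[Iofinova et~al.(2021)]{IKL21} E.~Iofinova, N.~Konstantinov, and C.~H. Lampert. FLEA: Provably robust fair multisource learning from unreliable training data. arXiv:2106.11732, 2021.
\bibitem[Jain and Orlitsky(2020)]{JO20} A.~Jain and A.~Orlitsky. A general method for robust learning from batches. In \emph{NeurIPS}, 2020.
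\bibitem[Kearns and Li(1993)]{KL93} M.~Kearns and M.~Li. Learning in the presence of malicious errors. \emph{SIAM Journal on Computing}, 1993.
\bibitem[Konstantinov and Lampert(2022)]{KL22} N.~Konstantinov and C.~H. Lampert. Fairness-aware PAC learning from corrupted data. \emph{JMLR}, 2022.
\bibitem[Konstantinov et~al.(2020)]{KFAL20} N.~Konstantinov, E.~Frantar, D.~Alistarh, and C.~H. Lampert. On the sample complexity of adversarial multi-source PAC learning. In \emph{ICML}, 2020.
\bibitem[Larsen et~al.(2026)]{LPS26} K.~G. Larsen, C.~Pabbaraju, and A.~Shetty. Learning with monotone adversarial corruptions. arXiv:2601.02193, 2026.
\bibitem[Lechner et~al.(2025)]{LBK25} T.~Lechner, A.~Bie, and G.~Kamath. On the learnability of distribution classes with adaptive adversaries. In \emph{ICML}, 2025.
\bibitem[Martinez et~al.(2020)]{MBS20} N.~Martinez, M.~Bertran, and G.~Sapiro. Minimax Pareto fairness: A multi objective perspective. In \emph{ICML}, 2020.
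\bibitem[Nissim et~al.(2007)]{NRS07} K.~Nissim, S.~Raskhodnikova, and A.~Smith. Smooth sensitivity and sampling in private data analysis. In \emph{STOC}, 2007.
\bibitem[Otto(2012)]{Otto12} M.~Otto. Highly acyclic groups, hypergraph covers, and the guarded fragment. \emph{Journal of the ACM}, 2012.
\bibitem[Otto(2020)]{Otto20} M.~Otto. Acyclicity in finite groups and groupoids. arXiv:1806.08664, 2020.
\bibitem[Pabbaraju(2024)]{Pab24} C.~Pabbaraju. Multiclass learnability does not imply sample compression. In \emph{ALT}, 2024.
\bibitem[Pease et~al.(1980)]{PSL80} M.~Pease, R.~Shostak, and L.~Lamport. Reaching agreement in the presence of faults. \emph{Journal of the ACM}, 1980.
\bibitem[Qiao and Valiant(2018)]{QV18} M.~Qiao and G.~Valiant. Learning discrete distributions from untrusted batches. In \emph{ITCS}, 2018.
\bibitem[Shalev-Shwartz and Ben-David(2014)]{SB14} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
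\bibitem[Shalev-Shwartz et~al.(2010)]{SSSS10} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 2010.
\end{thebibliography}

\clearpage
\appendix
\centerline{\LARGE\textbf{Appendix}}

\paragraph{Table of Contents}
\begin{itemize}
\item \textbf{A: Proof of Theorem~\ref{thm:upper}}
\item \textbf{B: Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor}}
\item \textbf{C: Proof of Theorem~\ref{thm:general}}
\end{itemize}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Compression}
The following fact is standard \citep{Freund95,DMY16}.

\begin{lemma}\label{lem:comp}
For every $h\in\cH$ and every dataset $S$ of size $n$ there is an $I\in[n]^k$
such that $h_{S[I]}$ is correct on all examples of $S$ on which $h$ is correct.
\end{lemma}
\begin{proof}
Let $U$ be the set of these examples, which we may assume nonempty. By
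Definition~\ref{def:d}, every distribution on $U$ admits a $T\in U^d$ for which
$P(T)$ has error at most $\frac14$. By the minimax theorem, there is a
distribution on $U^d$ under which $P(T)$ errs on each point of $U$ with
probability at most $\frac14$. Draw $r=\lceil8\ln(2n)\rceil$ tuples from it. By
Hoeffding's inequality, at least half of them err on a given point with
probability at most $e^{-r/8}\le\frac1{2n}$. A union bound over $U$ finishes
the proof.
\end{proof}

\subsection{Proof of part (a)}
Fix $h^*\in\cH$, let $E^*$ be the set of examples on which it is correct, and put
\[
\kappa=\frac{k\ln(en)+\ln(48Nn/\tau)}{\tau n}=\tO(\nu),
\qquad\text{so that}\qquad
n^ke^{-\kappa\tau n}\le\frac{\tau}{48Nn}.
\]
We prove that the output $f$ of \quorum{} satisfies
\begin{equation}\label{eq:explicit}
\E\,\cR(f)\le\cR(h^*)+4\sqrt\kappa+4\,\frac{N-2t}{N-3t}\,\kappa+\frac1n .
\end{equation}
This is trivial for $\kappa>\frac18$. So assume $\kappa\le\frac18$, which
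gives $k\le n/8$.

\paragraph{Step 1: three events.}
All three concern the original data $\tilde S_1,\dots,\tilde S_N$, so they do not
depend on the adversary. Note that there are at most $1/\tau$ groups.

\emph{(i) Every source contains at least $\tau n/2$ examples of every group.}
By the Chernoff bound, this fails with probability at most
$(N/\tau)e^{-\tau n/8}\le(N/\tau)e^{-\kappa\tau n}\le\frac1{48n}$.

\emph{(ii) For every set $B$ of $N-2t$ sources, all tuples $(I_i)_{i\in B}$ and
all groups $a$, we have $|\widehat F_{B,a}-p(F_B\mid a)|\le2\sqrt\kappa$.}
Fix $B$, the tuples and $a$. Condition on all protected attributes, assuming
that they satisfy (i), and on the at most $|B|k$ examples selected by the tuples.
This determines $F_B$. Let $m\ge|B|\tau n/2$ be the number of group-$a$ examples
in the sources $B$. The selected ones contribute at most
$|B|k/m\le2\kappa\le\sqrt\kappa$ to the deviation. The others are independent
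draws from $p(\cdot\mid a)$. By Hoeffding's inequality, they contribute more than
$\sqrt\kappa$ with probability at most $2e^{-2m\kappa}\le2e^{-|B|\kappa\tau n}$.
Since $|B|>N/3$, there are at most $2^N\le8^{|B|}$ sets $B$. So the probability
that (i) holds and (ii) fails is at most
\[
\frac2\tau\big(8n^ke^{-\kappa\tau n}\big)^{|B|}\le\frac1{3n}.
\]

\emph{(iii) For all $i$ and $I\in[n]^k$: if $h_{\tilde S_i[I]}$ is correct on all
examples of $\tilde S_i$ that lie in $E^*$, then its errors within $E^*$ have
probability at most $2\tau\kappa$.}
Given the selected examples, the at least $n/2$ others all miss a fixed set of
probability above $2\tau\kappa$ with probability at most $e^{-\kappa\tau n}$.
Hence (iii) fails with probability at most
$Nn^ke^{-\kappa\tau n}\le\frac1{48n}$.

All three events hold with probability at least $1-1/n$, and we now assume
that they do.

\paragraph{Step 2: every score is reliable.}
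The set $Q$ of any proposal $\pi$ contains a set $B$ of $N-2t$ clean sources.
By \eqref{eq:F}, $f_\pi$ is correct outside $F_B$. Therefore (ii) gives
\[
\cR(f_\pi)\le\max_a p(F_B\mid a)\le\operatorname{score}(\pi)+2\sqrt\kappa .
\]

\paragraph{Step 3: some score is small.}
Let $Q$ consist of $N-t$ clean sources, and choose each $I_i$ by applying
Lemma~\ref{lem:comp} to $h^*$ and $S_i$. By (iii), conditionally on any group,
$h_i$ makes an error within $E^*$ with probability at most $2\kappa$. Let
$B\subseteq Q$ have size $N-2t$. On $F_B$, at least
$N-2t-\frac{N-t}2=\frac{N-3t}2$ members of $B$ err. Markov's inequality yields
\[
p(F_B\mid a)\le\cR_a(h^*)+p(F_B\cap E^*\mid a)
\le\cR(h^*)+\frac{2\kappa(N-2t)}{(N-3t)/2}.
\]
By (ii), the score of this proposal exceeds the right side by at most
$2\sqrt\kappa$. Together with Step~2, this proves \eqref{eq:explicit}. \qed

\subsection{Proof of part (b)}
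Use blocks of size $b=\lceil n\sqrt\nu\,\rceil\le n$, so that
$J=\lfloor n/b\rfloor\ge1/(4\sqrt\nu)$. Let $\cL$ be \quorum{} for one source of
size $b$ and $t=0$. Let $\bar f(x)$ be the distribution of $\cL(S)(x)$ for
$S\sim p^b$. Since $d/(\tau b)\le\sqrt\nu$, part (a) gives
\[
\cR(\bar f)=\max_a\E\,\cR_a(\cL(S))\le\E\,\cR(\cL(S))
\le\inf_{h\in\cH}\cR(h)+\tO(\nu^{1/4}).
\]

Let $\tilde f_i$ be computed like $f_i$, but from $\tilde S_i$, and put
$\Delta(x)=\max_i\|\tilde f_i(x)-\bar f(x)\|_2$. Every clean source has
$q_i(x)\le2\Delta(x)$. The source selected at $x$ is thus within $2\Delta(x)$ of
$N-t>t$ sources, one of which is clean. Its distribution is therefore within
$3\Delta(x)$ of $\bar f(x)$, in particular in each coordinate. It follows that
\[
\cR(f)\le\cR(\bar f)+3\max_a\Delta_a,\qquad\text{where }\Delta_a=\E_p[\Delta(x)\mid a].
\]

For fixed $x$, the vector $\tilde f_i(x)$ is an average of $J$ independent unit
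vectors with mean $\bar f(x)$. Its distance to $\bar f(x)$ has expectation at
most $J^{-1/2}$, and changing one block changes it by at most $\sqrt2/J$. The
exponential form of McDiarmid's inequality gives
$\E\,e^{\lambda(\Delta(x)-J^{-1/2})}\le Ne^{\lambda^2/(4J)}$ for $\lambda>0$.
By Jensen's inequality, the same bound holds for each $\Delta_a$. Summing over
the groups and optimizing $\lambda$, we obtain
\[
\E\max_a\Delta_a\le\frac{1+\sqrt{\ln(N/\tau)}}{\sqrt J}=\tO(\nu^{1/4}),
\]
where we used $1/\tau\le n$. \qed

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor}}\label{app:lower}

\subsection{The hypothesis classes}
Let $L\ge4$ and $M\ge1$ be integers. An input is a triple
$x=(\beta,c,v)\in[D]\times[M]\times\Z_L^M$ of a \emph{cell}, an \emph{identifier}
and a vector. For two inputs $x=(\beta,c,v)$ and $x'=(\beta,c',v')$ in the same
cell with $c\ne c'$, define their \emph{offset} as
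\[
[x,x']=v_{c'}-v'_{c}\in\Z_L .
\]
A hypothesis is specified by symmetric matrices
$R^1,\dots,R^D\in\Z_L^{M\times M}$, called \emph{masks}, and by a cell $\beta_c$
and an \emph{angle} $\theta_c\in\Z_L$ for every $c\in[M]$. These define the inputs
\[
x_c=\big(\beta_c,\ c,\ (\theta_c+R^{\beta_c}_{cc'})_{c'\in[M]}\big).
\]
The hypothesis maps $x_c$ to $+1$ if $\cos(2\pi\theta_c/L)\ge0$ and to $-1$
otherwise. It maps one extra input $x_\circ$ to $+1$ and is undefined elsewhere.
The masks are pairwise one-time pads, as in \citet{Chaum88}. They cancel in the
offsets, so that $[x_c,x_{c'}]=\theta_c-\theta_{c'}$ within a cell. The class $\cH$
consists of all these hypotheses, for all $L$ and $M$. Different pairs $(L,M)$
use disjoint sets of inputs, apart from $x_\circ$.

Suppose that a hypothesis is defined on three inputs of one cell. Their offsets
determine their angles up to a common rotation. During a full rotation each of
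the three labels changes twice, so at most six label patterns occur. A shattered
set therefore has at most two inputs in each cell. It also belongs to a single
pair $(L,M)$ and avoids $x_\circ$. Hence $\operatorname{VC}(\cH)\le2D$, and the
complexity is at most $8D$.

For the total class, let each hypothesis output its own name in place of
$\star$, a device also used by \citet{Pab24}. Predict with the named hypothesis
if the sample contains a name, and with the one-inclusion predictor otherwise.
On a realizable sample this makes at most $2D$ leave-one-out mistakes if no name
occurs, and at most one otherwise. So the complexity is again at most $8D$.

The distributions below use only the labels $\pm1$. The two classes then have
the same risks, and we may assume that the learner predicts in $\{\pm1\}$.

\subsection{Proof of Theorem~\ref{thm:lower}}
Fix a learner. We bound its excess risk on average over a random distribution
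and adversary, which suffices. The value of $L$ is chosen below, and $M$ will be
large. Put
\[
\varepsilon=\frac1{3L},\qquad \mu(\theta)=\varepsilon\cos(2\pi\theta/L),\qquad
\gamma=\E_\theta|\mu(\theta)|\ge\varepsilon\,\E_\theta\cos^2(2\pi\theta/L)=\frac\varepsilon2,
\]
where $\E_\theta$ is the uniform average over $\Z_L$.

\paragraph{Step 1: the distribution.}
Draw the masks, cells and angles independently and uniformly. Draw independent
labels $y_c\in\{\pm1\}$ with means $\mu(\theta_c)$. The distribution $p$ puts mass
$\tau/M$ on each $(x_c,y_c,0)$ and mass $1-\tau$ on $(x_\circ,+1,1)$. The adversary
knows all these variables.

Write $\corr(f)=1-2\cR_0(f)$. This is the expectation of $y_cf(x_c)$ for a
uniform \emph{test identifier} $c$. The hypothesis $h^*$ with the drawn parameters
has $\E\corr(h^*)=\gamma$ and $\cR(h^*)=\cR_0(h^*)$. So the expected excess risk
of the learner's output $f$ is at least
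\begin{equation}\label{eq:corr}
\tfrac12\big(\gamma-\E\corr(f)\big).
\end{equation}

The adversary never changes examples of group $1$, and from now on
\emph{training point} means an example of group $0$. If two training points
share an identifier, the adversary does nothing. The probability of any
coincidence among the training and test identifiers tends to zero as
$M\to\infty$, so it affects \eqref{eq:corr} by $o(1)$. We condition on the
protected attributes and on distinct identifiers. The triples (cell, angle,
label) of the training points and the test point are then i.i.d.

\paragraph{Step 2: what the learner sees.}
The adversary will replace the vector of a training point with cell $\beta$ and
identifier $c$ by $(w_{cc'}+R^\beta_{cc'})_{c'}$, where the numbers $w_{cc'}$ do not
depend on the masks. There is a separate number for every $c'$. So the adversary
can prescribe the offset of this point to every other training point of the cell,
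and also to every $x_{c'}$ of the cell whose identifier is not in the training
data.

Condition on everything except the masks and the learner's coins, and consider
the vectors of the training points and the test point. If $c\ne c'$ identify two
of these points that both lie in cell $\beta$, then $R^\beta_{cc'}$ occurs in exactly
two coordinates. These are uniform subject to their difference, which is the
offset. Every other coordinate contains a mask entry that occurs nowhere else.
Hence the vectors are uniformly distributed among all those with the given
offsets.

Consequently, the expected prediction on the test point depends only on the
cells, identifiers and offsets of these points, and on the training labels and
attributes. The form of this dependence is determined by the learner alone.

\paragraph{Step 3: a rotation that preserves the clean law.}
Let $s$ be the list of angles and labels of $m$ training points, and let
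$\Pi(s)$ be its probability. Let $s+e$ be the list with all angles shifted by
$e$. For one point and $e=\pm1$, the $\chi^2$-divergence between the shifted and
the original law is at most
\[
\frac{(2\pi\varepsilon/L)^2}{1-\varepsilon^2}\le\frac{9}{2L^4}.
\]
This also bounds the Kullback--Leibler divergence. By Pinsker's inequality,
\begin{equation}\label{eq:tv}
\sum_s\min\{\Pi(s),\Pi(s+e)\}\ \ge\ 1-\frac{3\sqrt m}{2L^2}.
\end{equation}
Given $s$, perform a Metropolis step: draw $e=\pm1$ uniformly, set $\xi=e$ with
probability $\min\{1,\Pi(s+e)/\Pi(s)\}$, and set $\xi=0$ otherwise. The outcome
$(s,\xi)=(s,e)$ has probability $\frac12\min\{\Pi(s),\Pi(s+e)\}$. Therefore
\begin{equation}\label{eq:rev}
(s,\xi)\quad\text{and}\quad(s+\xi,-\xi)\quad\text{have the same law,}
\end{equation}
and $\Pr(\xi\ne0)$ is at least the right side of \eqref{eq:tv}.

\paragraph{Step 4: three indistinguishable worlds.}
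Divide the sources into \emph{camps} $C_1,C_2,C_3$ of sizes $N-2t$, $t$ and $t$.
Since $t\ge N/3$, each camp has at most $t$ sources. In \emph{world} $j$ the
adversary controls $C_j$, and we choose the world uniformly.

In every world, the adversary applies Step~3 independently for each cell $\beta$
to the original points of $C_1$ in that cell, and obtains $\xi_\beta$. It then
defines a \emph{twist} $\sigma_\beta$ for each cell and a \emph{reference angle}
$\vartheta_u$ for each training point $u$.
\begin{itemize}
\item In worlds $1$ and $3$, $\sigma_\beta=\xi_\beta$, and $\vartheta_u$ is the true
angle of $u$.
\item In world $2$, $\sigma_\beta=-\xi_\beta$. For $u$ in camp $C_1$ and cell $\beta$,
$\vartheta_u$ is the true angle plus $\xi_\beta$, so the true angle is
$\vartheta_u+\sigma_\beta$. In the other camps, $\vartheta_u$ is the true angle.
\end{itemize}
Let $\Xi$ be the collection of the twists and of the cells, labels and reference
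angles of the training points. By \eqref{eq:rev}, $\Xi$ has exactly the same law
in all three worlds.

The adversary arranges that any two training points $u,u'$ of a cell $\beta$ have
the offset
\begin{equation}\label{eq:offsets}
[u,u']=\vartheta_u-\vartheta_{u'}+
\begin{cases}
\ \sigma_\beta& u\in C_1,\ u'\in C_3,\\
-\sigma_\beta& u\in C_3,\ u'\in C_1,\\
\ 0&\text{otherwise.}
\end{cases}
\end{equation}
In each world, pairs of clean points already satisfy \eqref{eq:offsets}. The
remaining pairs can be set by Step~2.

\paragraph{Step 5: the test point.}
Fix $\Xi$, a test identifier $c$ and its cell $\beta$. Write $\sigma=\sigma_\beta$,
$\theta=\theta_c$ and $y=y_c$. The angle $\theta$ is still uniform, and
$\E[y\mid\theta]=\mu(\theta)$.

Say that $x_c$ has \emph{readings} $(r_1,r_2,r_3)$ if $[x_c,u]=r_j-\vartheta_u$ for
every $j$ and every training point $u$ of camp $C_j$ in cell $\beta$. By Step~2,
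the expected prediction is then a number $\varphi(r_1,r_2,r_3)\in[-1,1]$, where
the function $\varphi$ is the same in all worlds. Define
\[
U(\theta)=\varphi(\theta,\theta,\theta),\quad
V(\theta)=\varphi(\theta-\sigma,\theta,\theta),\quad
W(\theta)=\varphi(\theta-\sigma,\theta-\sigma,\theta),\quad
W'(\theta)=W(\theta+\sigma).
\]
In each world the clean camps fix two readings, and the adversary controls the
third. We give it two options.
\[
\begin{array}{c|c|c|c}
\text{world}&\text{clean readings}&\text{options}&\text{expected predictions}\\\hline
1& r_2=\theta,\ r_3=\theta & r_1\in\{\theta,\ \theta-\sigma\} & U(\theta),\ V(\theta)\\
2& r_1=\theta-\sigma,\ r_3=\theta & r_2\in\{\theta,\ \theta-\sigma\} & V(\theta),\ W(\theta)\\
3& r_1=\theta,\ r_2=\theta & r_3\in\{\theta,\ \theta+\sigma\} & U(\theta),\ W'(\theta)
\end{array}
\]
It takes the option that minimizes $y\varphi$. It does so at training time, for
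all unused identifiers $c$ at once. These choices do not depend on the masks, as
Step~2 requires.

We have $\min\{yU,yV\}=\frac12y(U+V)-\frac12|U-V|$. The conditional expected
correlations in the three worlds therefore add up to
\begin{equation}\label{eq:sum}
\E_\theta\Big[\mu\cdot\Big(U+V+\frac{W+W'}2\Big)\Big]-\frac K2,
\qquad K=\E_\theta\big[|U-V|+|V-W|+|U-W'|\big].
\end{equation}

Suppose that $\sigma\ne0$. By the triangle inequality, each of $U,V,W'$ is within
$K$ of $W$ in the norm $\E_\theta|\cdot|$. In particular,
$\E_\theta|W(\theta+1)-W(\theta)|\le K$. Now write
\[
\cos\frac{2\pi\theta}L=g(\theta)-g(\theta-1),\qquad
g(\theta)=\frac{\sin\big(\pi(2\theta+1)/L\big)}{2\sin(\pi/L)},\qquad |g|\le\frac L4 .
\]
Summation by parts gives
\[
\E_\theta[\mu W]=\varepsilon\,\E_\theta\big[g(\theta)\big(W(\theta)-W(\theta+1)\big)\big]
\le\frac{\varepsilon LK}4 .
\]
Since $|\mu|\le\varepsilon$, replacing $W$ by $U$, $V$ or $W'$ adds at most
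$\varepsilon K$. As $L\ge4$ and $\varepsilon=1/(3L)$, the sum \eqref{eq:sum} is at
most
\[
3\varepsilon\Big(\frac L4+1\Big)K-\frac K2\ \le\ 0 .
\]
So on a twisted cell the learner does no better than guessing, on average over
the worlds. If $\sigma=0$, its correlation in each world is
$\E_\theta[\mu U]\le\gamma$.

\paragraph{Step 6: proof of \eqref{eq:low1}.}
The expected number of points of $C_1$ in a given cell is
$\bar m=(N-2t)\tau n/D$. Take $L=\max\{4,\lceil\sqrt3\,\bar m^{1/4}\rceil\}$. By
\eqref{eq:tv} and Jensen's inequality, the cell of the test point is twisted with
probability at least $\frac12$. Step~5 gives $\E\corr(f)\le\gamma/2+o(1)$. Hence
\eqref{eq:corr} is at least
\[
\frac\gamma4-o(1)\ \ge\ \frac1{24L}-o(1)\ \ge\ \frac1{25L}
\]
for large $M$. Since $L\le4\max\{1,\bar m^{1/4}\}$, this proves \eqref{eq:low1}.
The adversary used a fixed camp and changed only inputs.

\paragraph{Step 7: proof of \eqref{eq:low2}.}
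Let $\zeta=t/N-\frac13>0$. Use three camps of size at most $\lceil N/3\rceil$,
which leaves a spare budget of $t'=t-\lceil N/3\rceil\ge0$ sources. Note that
$t'+1>\zeta N$. Take
$L=\max\{4,\lceil\sqrt3\,\zeta^{-1/2}(\tau n)^{1/4}\rceil\}$.

We replace the Metropolis step by a coupling. For each source of $C_1$,
independently, couple two lists $s^-$ and $s^+$ of angles and labels, both with
the clean law, so that $s^+=s^-+1$ with maximal probability. Call the source
\emph{mismatched} if this equality fails. By \eqref{eq:tv}, the expected number of
mismatched sources is at most $3N\sqrt{\tau n}/(2L^2)\le\zeta N/2$. By Markov's
inequality, with probability at least $\frac12$ there are at most $t'$ of them.

In worlds $1$ and $3$, the lists $s^-$ are the true data, and the adversary draws
$s^+$ from the coupling. In world $2$, the lists $s^+$ are the true data, and it
draws $s^-$. The pairs $(s^-,s^+)$ have the same law in all worlds, and we include
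them in $\Xi$.

If more than $t'$ sources are mismatched, the adversary does nothing. The
prediction is then independent of the test label given the test angle, so the
expected correlation is at most $\gamma$.

Otherwise the adversary sets all twists to $1$, takes the reference angles and
labels of $C_1$ from $s^-$, and proceeds as in Steps~4 and~5. In world $2$ it also
takes over the mismatched sources. It gives them the labels of $s^-$, the offsets
\eqref{eq:offsets}, and the reading $r_1=\theta-1$ for all test points. The other
sources of $C_1$ have these properties already. Step~5 now applies to every cell
and bounds the average correlation by zero.

Again $\E\corr(f)\le\gamma/2+o(1)$, so the excess risk is at least $1/(25L)$ for
large $M$. This proves \eqref{eq:low2}. \qed

\subsection{Proof of Corollary~\ref{cor}}
The upper bounds follow from Theorem~\ref{thm:upper}. The lower bound in the
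middle regime is \eqref{eq:low1} with $D=\lfloor d/8\rfloor$.

For $t<N/3$, take all binary labellings of $\lfloor d/4\rfloor$ points for group
$0$, and put group $1$ on $x_\circ$ as above. With probability at least $\frac12$,
the data contains at most $2\tau Nn$ examples of group $0$. The classical agnostic
lower bound for $m$ examples is of order $\min\{1,\sqrt{d/m}\}$
\citep[Chapter~28]{SB14}. It gives $\Omega(\sqrt{\nu/N})$ without any corruption.

For $t\ge N/2$, take a single input and the two constant classifiers. Whether the
true label is $+1$ or $-1$, the adversary can make the first $\lfloor N/2\rfloor$
sources report $+1$ and the others $-1$. In one of the two cases the excess risk
is at least $\frac12$. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

\subsection{A graph from an acyclic group}
Let $\Gamma$ be a group generated by a set $E$ of nontrivial involutions. For
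$\alpha\subseteq E$, let $\Gamma[\alpha]$ be the subgroup generated by $\alpha$.
Below, \emph{coset} means a left coset of such a subgroup. A \emph{coset cycle}
of length $l\ge2$ is a sequence $(g_i,\alpha_i)_{i\in\Z_l}$ such that, for all $i$,
\[
g_{i+1}\in g_i\Gamma[\alpha_i]\qquad\text{and}\qquad
g_i\Gamma[\alpha_{i-1}\cap\alpha_i]\ \cap\ g_{i+1}\Gamma[\alpha_i\cap\alpha_{i+1}]=\emptyset .
\]
We use the following theorem of \citet{Otto12}; see also
\citet[Sections~3 and~5]{Otto20}. \emph{For every finite set $E$ and every $l$,
there is a finite such group without coset cycles of length at most $l$.}

We take $l=4$. The absence of cycles of length two means that
\begin{equation}\label{eq:int}
\Gamma[\alpha]\cap\Gamma[\alpha']=\Gamma[\alpha\cap\alpha'] .
\end{equation}
So a nonempty intersection of cosets is a coset. Consider a cyclic sequence of
three or four cosets in which consecutive members meet. Choosing the $g_i$ in
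these intersections shows that some three consecutive members have a common
element. By induction, any pairwise intersecting family of cosets has a common
element.

For $s\ge3$, let $M=4s^2$ and $E=\{e_I: I\subseteq[M],\,|I|\le s\}$. Take $\Gamma$
from Otto's theorem, and put $\Gamma_c=\Gamma[\{e_I:c\in I\}]$ for $c\in[M]$. The
graph $G_s$ has the vertices $(c,g\Gamma_c)$, and we call $c$ the \emph{colour} of
the vertex. Two vertices, equal or not, are adjacent if their cosets meet.

\begin{lemma}\label{lem:closed}
Two non-adjacent vertices of $G_s$ have at most $s$ common neighbours.
\end{lemma}
\begin{proof}
Let $u,v$ be non-adjacent, with common neighbours $h,h'$. In the cycle $u,h,v,h'$,
some three consecutive cosets share an element. They cannot include both $u$ and
$v$, so $h$ and $h'$ are adjacent. Distinct common neighbours therefore have
distinct colours. Moreover, the intersection of all their cosets meets the coset
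of $u$ and the disjoint coset of $v$, so it has at least two elements. By
\eqref{eq:int}, it is a coset of the subgroup generated by those $e_I$ for which
$I$ contains all their colours. This subgroup is trivial if there are more than
$s$ colours.
\end{proof}

Let $\cH=\mathcal Z$ be the vertex set of the disjoint union of the graphs $G_s$,
and let $\lambda_s=(\ln s)^{-\rho}$. For $h$ in $G_s$, put $\ell(h,z)=1-\lambda_s$
if $z$ is adjacent to $h$, and $\ell(h,z)=1$ otherwise.

\subsection{Proof of part (a)}
Let $m\ge2$. The learner uses the first $m'=\lfloor m/2\rfloor$ examples to form a
list of candidates. The list contains these examples and the common neighbours of
each non-adjacent pair of them. The learner returns the candidate of least
empirical loss on the remaining examples.

Fix $h^*\in\cH$. If $h^*$ is not a candidate, then its neighbours among the first
$m'$ examples are pairwise adjacent. Let $\hat h=h^*$ if $h^*$ is a candidate.
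Otherwise let $\hat h$ be the first of those neighbours, or any candidate if there
is none.

For a fresh example $z$, the inequality $\ell(\hat h,z)>\ell(h^*,z)$ requires that
$z$ is a neighbour of $h^*$. It also requires that, among the $m'+1$ examples, $z$
is either the only neighbour of $h^*$, or a non-adjacent pair of such neighbours
exists and $z$ belongs to every such pair. At most two of the $m'+1$ positions can
have this property. By exchangeability, the expected risk of $\hat h$ exceeds that
of $h^*$ by at most $2/(m'+1)\le4/m$.

There are at most $m^2$ examples and pairs. By Lemma~\ref{lem:closed}, each
contributes candidates from only one graph $G_s$, and at most $s$ of them. Apply
Hoeffding's inequality to each candidate in $G_s$ with failure probability
$1/(sm^3)$. With probability at least $1-1/m$, every candidate's empirical loss is
within
\[
\lambda_s\min\Big\{1,\sqrt{\ln(2sm^3)/m}\Big\}
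\]
of its risk. If $\ln s\ge m$, this is at most $m^{-\rho}$. Otherwise it is at most
$(\ln s)^{1/2-\rho}m^{-1/2}+\sqrt{\ln(2m^3)/m}=\mathcal O(m^{-\rho})$. This proves
part (a). \qed

\subsection{Proof of part (b)}
Let $s=Nn+1$. For $g\in\Gamma$, let $p_g$ be uniform on the $M$ vertices
$(c,g\Gamma_c)$ of $G_s$. These are pairwise adjacent, so the optimal risk is
$1-\lambda_s$. A vertex of $G_s$ outside the support is not adjacent to the support
vertex of its own colour. By Lemma~\ref{lem:closed}, it has at most $s$ neighbours
in the support. Vertices of other graphs have none. So every hypothesis outside
the support has excess risk at least $\lambda_s(1-s/M)\ge\frac{11}{12}\lambda_s$.

Draw $g^*\in\Gamma$ and a set $B$ of $t$ sources uniformly, and sample the data
from $p_{g^*}$. Let $I(B)$ be the set of colours that occur outside $B$, and put
$g=g^*e_{I(B)}$. The adversary replaces each example $(c,g^*\Gamma_c)$ in $B$ by
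$(c,g\Gamma_c)$. Since $g\Gamma_c=g^*\Gamma_c$ for $c\in I(B)$, the learner's entire
input is determined by $g$ and the colours. Given $B$ and the colours, $g$ is
uniform. Hence $B$ is independent of $g$, the colours and the learner's output
$h$.

With probability at least $1-s^2/(2M)=\frac78$, all colours are distinct. Condition
on such colours, on $g$ and on $h$. The sets $I(B)$ are then distinct for distinct
$B$. Call $B$ \emph{good} if $h$ lies in the support of $p_{ge_{I(B)}}$, which is
the true distribution.

Suppose that $B\ne B'$ are both good, and let $c$ be the colour of $h$. Then
$e_{I(B)}e_{I(B')}\in\Gamma_c$. If $c\notin I(B)$, this expresses $e_{I(B)}$ through
the other generators, contradicting \eqref{eq:int}. So either at most one set is
good, or colour $c$ occurs in the data and all good sets avoid its source. In both
cases, $B$ is good with probability at most $1-t/N$. The expected excess risk is
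therefore at least
\[
\frac78\cdot\frac tN\cdot\frac{11}{12}\,\lambda_s\ \ge\ \frac t{2N}\,\lambda_s .
\]
Some fixed choice of $g^*$ and $B$ attains this bound. \qed

\end{document}
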